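\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\corank}{\operatorname{corank}}

\title{\LARGE\bf On Short Proofs of the Inertia and Eventual Positivity\\ Theorems for Undirected Signed Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplacian of an undirected graph may lose its semidefiniteness when some weights are negative. Chen et al.\ expressed its inertia, for a connected graph, through a multiport conductance matrix, and characterized semidefiniteness with corank one by eventual positivity. We give short, self-contained proofs of both theorems. The first uses one square linear system and Sylvester's law. The second uses the spectral theorem and a property of averages, without Perron--Frobenius theory. The conductance matrix is defined here by the port equations. It agrees with the usual pseudoinverse expression when the Laplacian has corank one. For higher corank that expression can give the wrong inertia, and we determine when it does.
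\end{abstract}

\section{Introduction}
In a signed graph, an edge of positive weight pulls the states of its endpoints together and an edge of negative weight pushes them apart. Which effect prevails is recorded by the signs of the Laplacian eigenvalues. These signs decide whether a network of agents reaches consensus and whether an equilibrium of a power system is stable.

Zelazo and B\"urger \cite{ZB} characterized semidefiniteness by an effective resistance when there is one negative edge. Bronski and DeVille \cite{BD} bounded the inertia in terms of the topology of the graph. Chen, Wang, Liu, Chen, Khong, Ba\c{s}ar, Johansson, and Qiu \cite{Chen}, building on \cite{Chen16,Chen17}, treated arbitrary sets of negative edges. Their paper has two principal results, and we prove both.

The first is an inertia formula for connected graphs \cite[Theorem 5]{Chen}. Its proof there enlarges the set of ports to a spanning tree, takes two pseudoinverses, and argues that a shorted network is strictly passive. It then combines Haynsworth's inertia formula \cite{Hay} with the rules for shorted and open ports.

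The second states that $L$ is positive semidefinite of corank one exactly when $e^{-tL}$ eventually has positive entries, with an analogous condition for matrix powers \cite[Theorem 6]{Chen}. The exponential part is also due to Altafini \cite{Alt}; see \cite[Theorem 3]{FWHSA}. The proof in \cite{Chen} imports a Perron--Frobenius theorem for eventually positive matrices \cite{Nou} and a theorem linking powers to exponentials \cite{NT}. The later treatments \cite{FA,FWHSA} build on the same two results.

This note contains the following.
\begin{enumerate}[(a)]
\item A direct proof of the inertia formula for connected graphs. It needs no auxiliary network, pseudoinverse, or Schur complement formula, and it also shows that the conductance matrix exists.
\item A derivation of the semidefiniteness criteria of \cite{Chen} from the same computation.
\item A direct proof of the eventual positivity theorem. It treats powers and exponentials together and needs neither imported result.
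\end{enumerate}

One point about the statement in (a) needs care. The conductance matrix is introduced in \cite[Section III.B]{Chen} as the map from port voltages to port currents, and is afterwards identified with a pseudoinverse expression. The two can differ when the corank exceeds one, as Song, Hill, and Liu observed for a single port \cite[Remark 4]{SHL}. We prove the formula for the voltage-to-current map on every connected graph. With the pseudoinverse expression the formula is false in general, and we prove it in all the cases where it holds.

The ingredients are classical, and our contribution is the shorter route. The observation that shorting the ports removes the negative edges comes from \cite{Chen,Chen17}. Splitting a quadratic form along a subspace on which it is definite is the idea behind \cite{Hay,HF,Mad}. Convergence to a positive projection is the standard source of eventual positivity \cite{Nou,DGK,GH}, and our averaging step is the maximum principle for stochastic matrices.

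Sections II and III give the definitions. Sections IV and V treat inertia and semidefiniteness. Section VI, on eventual positivity, is independent of Sections III--V. Section VII concludes.

{\em Notation:} A prime denotes transposition, $\one$ is the all-ones vector, $\rho$ is the spectral radius, and $A\rhd0$ means that every entry of $A$ is positive. For symmetric $S$, the relations $S>0$ and $S\geq0$ refer to definiteness, and $\pi(S)=(\pi_-(S),\pi_0(S),\pi_+(S))$ counts the negative, zero, and positive eigenvalues. Sylvester's law states that $\pi(T'ST)=\pi(S)$ for invertible $T$ \cite{HJ}. The Moore--Penrose pseudoinverse satisfies $SS^\dagger S=S$ and $\pi(S^\dagger)=\pi(S)$.

\section{Problem Setup}
Let $\G$ be an undirected graph on $n$ nodes with edge set $\mathcal E$ and nonzero real weights $a_{ij}$. Its signed Laplacian is the symmetric matrix $L$ with
\begin{equation}\label{form}
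x'Lx=\sum_{(i,j)\in\mathcal E}a_{ij}(x_i-x_j)^2.
\end{equation}
Thus $L\one=0$. The condition that $L\geq0$ and $\corank(L)=1$ says that $x'Lx>0$ for every nonconstant $x$.

The positive and negative edges form spanning subgraphs $\G_+$ and $\G_-$, whose Laplacians satisfy $L=L_++L_-$. Fix any spanning forest of $\G_-$, that is, a spanning tree in each of its components. Let $m$ be the number of edges of the forest and $D\in\mathbb R^{n\times m}$ its oriented incidence matrix. In \cite{Chen} these are written $m_{\mathbb F_-}$ and $D_{\mathbb F_-}$.

The columns of $D$ are orthogonal to $\one$, and they are independent because a forest has no cycle. Since the forest joins the endpoints of every negative edge,
\begin{equation}\label{kernel}
D'z=0\quad\Longleftrightarrow\quad z_i=z_j\text{ for every negative edge }(i,j).
\end{equation}
When $m=0$, conditions on $m\times m$ matrices are vacuous.

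\section{Preliminaries: Graphs as Multiport Networks}
Regard each weight as a conductance and each edge of the forest as a port. Node potentials $u\in\mathbb R^n$, port voltages $v\in\mathbb R^m$, and port currents $\bm i\in\mathbb R^m$ are related by the laws of Ohm and Kirchhoff:
\begin{equation}\label{port}
Lu=D\bm i,\qquad D'u=v.
\end{equation}

\begin{definition}
A matrix $Y$ is the {\em conductance matrix} if (\ref{port}) has a solution $u$ exactly when $\bm i=Yv$. A matrix $Z$ is the {\em resistance matrix} if (\ref{port}) has a solution $u$ exactly when $v=Z\bm i$.
\end{definition}

If $Y$ exists, then $Z$ exists exactly when $Y$ is invertible, and in that case $Z=Y^{-1}$. Adding a constant to $u$ does not affect (\ref{port}), so we may take $u\in\one^\perp$. No result of circuit theory will be used.

\section{Inertias of Signed Laplacians}
\subsection{Inertia and the port equations}
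\begin{theorem}[{\cite[Theorem 5]{Chen}}]\label{inertia}
If $\G$ is connected, then $Y$ exists, is symmetric, and satisfies
\begin{equation}\label{main}
\pi(L)=\pi(Y)+(0,1,n-1-m).
\end{equation}
\end{theorem}

\begin{IEEEproof}
A nonconstant vector $z$ differs across some edge. If $D'z=0$, every such edge is positive by (\ref{kernel}). Hence (\ref{form}) gives
\begin{equation}\label{pos}
z'Lz>0\quad\text{whenever $D'z=0$ and $z$ is nonconstant}.
\end{equation}
So $L$ is positive definite on $K=\{z\in\one^\perp:D'z=0\}$, which has dimension $n-1-m$.

The linear map $(u,\bm i)\mapsto(Lu-D\bm i,\,D'u)$ sends $\one^\perp\times\mathbb R^m$ into itself. A pair in its kernel has $u\in K$ and $u'Lu=u'D\bm i=0$, so $u=0$ and then $\bm i=0$. The map is therefore bijective. Writing the preimage of $(0,v)$ as $(Uv,Yv)$, we obtain the conductance matrix $Y$ and the identities
\begin{equation}\label{U}
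LU=DY,\qquad D'U=I,\qquad U'LU=Y.
\end{equation}
The third follows from the first two and shows that $Y$ is symmetric.

Every $x\in\mathbb R^n$ can be written uniquely as $x=Uv+c\one+z$ with $z\in K$; here $v=D'x$. Since $L\one=0$ and $z'LU=z'DY=0$,
\[
x'Lx=v'Yv+z'Lz.
\]
Sylvester's law, applied to the coordinates $(v,c,z)$, gives (\ref{main}).
\end{IEEEproof}

\begin{remark}
Inequality (\ref{pos}) also gives the Kron reduction results \cite[Theorems 1 and 4]{Chen} for connected $\G$. Let $\alpha$ be a nonempty set of nodes containing the endpoints of all negative edges, and let $\beta$ be its complement. Then (\ref{pos}) applies to every nonzero vector vanishing on $\alpha$, so $L_{\beta\beta}>0$. Put $L_{\rm r}=L_{\alpha\alpha}-L_{\alpha\beta}L_{\beta\beta}^{-1}L_{\beta\alpha}$ and $y=x_\beta+L_{\beta\beta}^{-1}L_{\beta\alpha}x_\alpha$. As in \cite{Chen}, we have $x'Lx=x_\alpha'L_{\rm r}x_\alpha+y'L_{\beta\beta}y$, and hence $\pi(L)=\pi(L_{\rm r})+(0,0,|\beta|)$.
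\end{remark}

\subsection{Inertia and the pseudoinverse expression}
Let $\widehat Z=D'L^\dagger D$. In \cite[Section IV.B]{Chen}, the matrices $Z$ and $Y$ are computed as $\widehat Z$ and $\widehat Z^\dagger$. The next corollary transfers Theorem \ref{inertia} to these expressions.

\begin{corollary}\label{pseudo}
Let $\G$ be connected.
\begin{enumerate}[(a)]
\item If $\corank(L)=1$, then $Z=\widehat Z$ and $Y=\widehat Z^\dagger$.
\item Formula (\ref{main}) holds with $\widehat Z^\dagger$ in place of $Y$ if and only if $\corank(\widehat Z)=\corank(L)-1$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Theorem \ref{inertia} gives $\corank(Y)=\corank(L)-1$, and (\ref{U}) gives
\begin{equation}\label{YZY}
Y\widehat ZY=U'LL^\dagger LU=Y.
\end{equation}
In case (a), $Y$ is invertible, so $\widehat Z=Y^{-1}$.

The condition in (b) is the middle coordinate of the formula, so it is necessary. Conversely, by (\ref{YZY}), $Y$ maps any subspace on which it is definite injectively to a subspace on which $\widehat Z$ is definite with the same sign. Thus $\pi_\pm(\widehat Z)\geq\pi_\pm(Y)$. If the coranks of $\widehat Z$ and $Y$ agree, both inequalities are equalities.
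\end{IEEEproof}

\begin{example}\label{triangle}
The condition in (b) can fail. The triangle with $a_{12}=-2$, $a_{13}=3$, and $a_{23}=6$ has $L=ww'$, where $w=(1,2,-3)'$. Hence $\pi(L)=(0,2,1)$. Here $D=(1,-1,0)'$, and $u=(5,-4,-1)'$ satisfies $Lu=0$ and $D'u=9$. Thus $Y=0$, in agreement with (\ref{main}), and $Z$ does not exist. However, $L^\dagger=ww'/196$ gives $\widehat Z=1/196$. Using $\widehat Z^\dagger$ in (\ref{main}) would predict the inertia $(0,1,2)$.
\end{example}

\section{Semidefinite Signed Laplacians}
The effects of the two signs can be separated by means of the matrices
\[
Z^\pm=D'L_\pm^\dagger D,\qquad Y^\pm=(Z^\pm)^\dagger.
\]
The reason is that the same potentials $Uv$ solve the port equations of $\G$, $\G_+$, and $\G_-$.

\begin{theorem}[{\cite[Theorems 2 and 3]{Chen}}]\label{psd}
For an undirected signed graph, the following are equivalent:
\begin{enumerate}[(a)]
\item $L\geq0$ and $\corank(L)=1$.
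\item $\G_+$ is connected and $Y>0$ (equivalently, $Z$ exists and $Z>0$).
\item $\G_+$ is connected and $Y^+>-Y^-$ (equivalently, $Z^+<-Z^-$).
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $\G_+$ is disconnected, the indicator vector $x$ of one of its components is nonconstant and has $x'Lx\leq0$, so all three statements fail. Assume that $\G_+$ is connected. Then (a) and (b) are equivalent by Theorem \ref{inertia}.

Put $M_\pm=U'L_\pm U$, so that $Y=M_++M_-$. For $v\neq0$, the vector $Uv$ differs across a negative edge, because $D'Uv=v$. Being nonconstant, it also differs across a positive edge. Hence $M_-<0<M_+$.

The columns of $I-UD'$ lie in $\ker D'$, so $L_-=L_-UD'$ by (\ref{kernel}). Transposing and multiplying by $U$ gives $L_-U=DM_-$. Subtracting this from $LU=DY$ gives $L_+U=DM_+$. As in (\ref{YZY}), it follows that $M_\pm Z^\pm M_\pm=M_\pm$. Therefore $Z^\pm=M_\pm^{-1}$ and $Y=Y^++Y^-$, which proves that (b) and (c) are equivalent. The two forms of (c) agree because inversion reverses the order of positive definite matrices.
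\end{IEEEproof}

Example \ref{triangle} shows that $Z$ cannot be replaced by $\widehat Z$ in statement (b).

\section{Signed Laplacians and Eventual Positivity}
\begin{definition}
A square matrix $A$ is {\em eventually positive} if $A^k\rhd0$ for all sufficiently large integers $k$. It is {\em eventually exponentially positive} if $e^{tA}\rhd0$ for all sufficiently large real $t$.
\end{definition}

A matrix $sI-B$ with $s\geq\rho(B)$ is called an {\em eventual M-matrix} if all sufficiently high powers of $B$ have nonnegative entries \cite{OTD}. This applies in particular to $L$ in statement (b) below.

\begin{theorem}[{\cite[Theorem 6]{Chen}}]\label{ep}
For an undirected signed graph, the following are equivalent:
\begin{enumerate}[(a)]
\item $L\geq0$ and $\corank(L)=1$.
\item $L=sI-B$, where $s=\rho(B)$ and $B$ is eventually positive.
\item $-L$ is eventually exponentially positive.
\end{enumerate}
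\end{theorem}

\begin{IEEEproof}
By the spectral theorem, $\one^\perp$ has a basis of real eigenvectors of $L$, and (a) says that their eigenvalues $\lambda$ are all positive. For $s,t>0$ and integers $k\geq1$, the matrices
\begin{equation}\label{two}
(I-L/s)^k\qquad\text{and}\qquad e^{-tL}
\end{equation}
fix $\one$ and multiply such an eigenvector by $(1-\lambda/s)^k$ and $e^{-t\lambda}$, respectively.

Assume (a), and take $s>\rho(L)$ and $B=sI-L$, so that $\rho(B)=s$. All these multipliers tend to zero as $k,t\to\infty$. Both matrices in (\ref{two}) therefore converge to $\one\one'/n\rhd0$. This proves (b) and (c).

Assume (b) or (c). Then some matrix $P$ of the form (\ref{two}) has positive entries. (In case (b), $s=\rho(B)>0$ because $B$ is not nilpotent.) Let $x\in\one^\perp$ be an eigenvector of $L$ with eigenvalue $\lambda$. It is nonconstant, and its largest entry $x_i$ is positive. As $P\one=\one$, the number $(Px)_i$ is an average of all the entries of $x$ with positive weights, so $(Px)_i<x_i$. The multiplier of $x$ is thus less than $1$, which forces $\lambda>0$. This proves (a).
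\end{IEEEproof}

\begin{remark}
The last paragraph uses only one positive matrix. Hence $e^{-tL}\rhd0$ at a single time $t>0$ already implies all three statements.
\end{remark}

\section{Conclusion}
Each of the two principal theorems rests on one observation. On a connected graph, the Laplacian form is positive on nonconstant potentials with zero port voltages. This makes the port equations solvable and yields the inertia formula for their conductance matrix. A positive averaging matrix lowers the maximum of every nonconstant vector, and together with the spectral theorem this yields the eventual positivity theorem. Both proofs use the symmetry of $L$; for directed graphs, see \cite{FWHSA}.

\begin{thebibliography}{99}

\bibitem{ZB}
D.~Zelazo and M.~B\"urger.
\newblock On the definiteness of the weighted Laplacian and its connection to effective resistance.
\newblock In {\em Proc. 53rd IEEE Conf. Decision Control}, pages 2895--2900, 2014.

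\bibitem{BD}
J.~C. Bronski and L.~DeVille.
\newblock Spectral theory for dynamics on graphs containing attractive and repulsive interactions.
\newblock {\em SIAM J. Appl. Math.}, 74(1):83--105, 2014.

\bibitem{Chen}
W.~Chen, D.~Wang, J.~Liu, Y.~Chen, S.~Z. Khong, T.~Ba\c{s}ar, K.~H. Johansson, and L.~Qiu.
\newblock On spectral properties of signed Laplacians with connections to eventual positivity.
\newblock {\em IEEE Trans. Autom. Control}, 66(5):2177--2190, 2021. Numbering follows arXiv:2009.03581.

\bibitem{Chen16}
W.~Chen, D.~Wang, J.~Liu, T.~Ba\c{s}ar, K.~H. Johansson, and L.~Qiu.
\newblock On semidefiniteness of signed Laplacians with application to microgrids.
\newblock In {\em Proc. 6th IFAC Workshop on Distributed Estimation and Control in Networked Systems}, pages 97--102, 2016.

\bibitem{Chen17}
W.~Chen, D.~Wang, J.~Liu, T.~Ba\c{s}ar, and L.~Qiu.
\newblock On spectral properties of signed Laplacians for undirected graphs.
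\newblock In {\em Proc. 56th IEEE Conf. Decision Control}, pages 1999--2002, 2017.

\bibitem{Hay}
E.~V. Haynsworth.
\newblock Determination of the inertia of a partitioned Hermitian matrix.
\newblock {\em Linear Algebra Appl.}, 1:73--81, 1968.

\bibitem{Alt}
C.~Altafini.
\newblock Investigating stability of Laplacians on signed digraphs via eventual positivity.
\newblock In {\em Proc. 58th IEEE Conf. Decision Control}, 2019.

\bibitem{FWHSA}
A.~Fontan, L.~Wang, Y.~Hong, G.~Shi, and C.~Altafini.
\newblock Multi-agent consensus over time-invariant and time-varying signed digraphs via eventual positivity.
\newblock arXiv:2203.04215, 2022.

\bibitem{Nou}
D.~Noutsos.
\newblock On Perron--Frobenius property of matrices having some negative entries.
\newblock {\em Linear Algebra Appl.}, 412:132--153, 2006.

\bibitem{NT}
D.~Noutsos and M.~J. Tsatsomeros.
\newblock Reachability and holdability of nonnegative states.
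\newblock {\em SIAM J. Matrix Anal. Appl.}, 30(2):700--712, 2008.

\bibitem{FA}
A.~Fontan and C.~Altafini.
\newblock On the properties of Laplacian pseudoinverses.
\newblock arXiv:2109.14587, 2021.

\bibitem{SHL}
Y.~Song, D.~J. Hill, and T.~Liu.
\newblock On extension of effective resistance with application to graph Laplacian definiteness and power network stability.
\newblock arXiv:1906.07632, 2019.

\bibitem{HF}
S.-P. Han and O.~Fujiwara.
\newblock An inertia theorem for symmetric matrices and its application to nonlinear programming.
\newblock {\em Linear Algebra Appl.}, 72:47--58, 1985.

\bibitem{Mad}
J.~H. Maddocks.
\newblock Restricted quadratic forms, inertia theorems, and the Schur complement.
\newblock {\em Linear Algebra Appl.}, 108:1--36, 1988.

\bibitem{DGK}
D.~Daners, J.~Gl\"uck, and J.~B. Kennedy.
\newblock Eventually positive semigroups of linear operators.
\newblock arXiv:1511.09020, 2015.

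\bibitem{GH}
J.~Gl\"uck and J.~H\"olz.
\newblock Eventual cone invariance revisited.
\newblock arXiv:2303.07809, 2023.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\newblock {\em Matrix Analysis}.
\newblock Cambridge University Press, 1985.

\bibitem{OTD}
D.~D. Olesky, M.~J. Tsatsomeros, and P.~van~den Driessche.
\newblock $\mathrm{M}_\vee$-matrices: A generalization of M-matrices based on eventually nonnegative matrices.
\newblock {\em Electron. J. Linear Algebra}, 18:339--351, 2009.

\end{thebibliography}
\end{document}
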